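# SMOOTHING COMPOSITE FUNCTIONS WITHOUT USING DERIVATIVES: WORST CASE COMPLEXITY AND THE NUMBER OF COMPONENTS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $g:\mathbb R^n\to\mathbb R$ and $F:\mathbb R^n\to\mathbb R^\ell$ be smooth, and let $h$ be convex and Lipschitz continuous. A derivative-free method for $g+h(F)$ can sample all the components, or it can sample a smoothing function, which returns one number. We ask how much is lost in the second case.

We assume exact values and a convex smoothing of $h$ with $(1/\mu)$-Lipschitz gradient. The goal is a smoothing gradient of norm at most $\epsilon$, where $\mu\ge\epsilon^2$ and the other problem constants are set to one. Let $K=1+\min\{(\ell\epsilon)^{1/2}\mu^{-1/4},\mu^{-1/2}\}$. We give a deterministic method that needs $\mathcal O((n+\ell^2\Lambda)K\epsilon^{-2})$ values, where $\Lambda$ is logarithmic. When $n$ exceeds a polynomial in $\ell$ and $1/\epsilon$, this is optimal among deterministic methods up to a constant, already for an exact penalty function with its Moreau smoothing. We also give a randomized method that succeeds with probability $0.99$ using $\mathcal O((n+\ell^4\Lambda)\epsilon^{-2})$ values, for every $\mu\ge\epsilon^2$. Neither method needs to know $h$ or how it was smoothed.

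**Keywords:** Derivative-free optimization, worst case complexity, smoothing, composite functions, subspace methods, lower bounds.

**AMS Subject Classification (2020):** 90C30, 90C56, 90C60.

## 1. Introduction

**1.1. Two approaches to composite problems.** Consider the minimization of $f=g+h(F)$ when the derivatives of $g$ and $F$ are unavailable. Garmanjani, Júdice, and Vicente [8] analyzed two trust-region approaches. The *composite* approach models each of the $\ell$ components of $F$. The *smoothing* approach, developed earlier for direct search [9], models only the scalar function
$$\tilde f(x,\mu)=g(x)+h_\mu(F(x)),$$
where $h_\mu$ is a smooth approximation of $h$. It looks for a point satisfying
$$\|\nabla\tilde f(x,\mu)\|\le\epsilon. \tag{1}$$

With $\mu$ of the order of $\epsilon$, the worst case complexity (WCC) bounds of [8] grow like $|\log\epsilon|\epsilon^{-3}$ for smoothing and like $\epsilon^{-2}$ for the composite approach. Yet smoothing performed better in the experiments of that paper. Is the gap between the bounds the price of compressing $\ell$ numbers into one? If not, what is that price?

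**1.2. Known complexity bounds.** In this subsection we take $\mu=\epsilon$ and omit logarithms and Lipschitz constants. The smoothing method of [8, Section 4.4] needs $n^{5/2}\epsilon^{-3}$ evaluations. General techniques give three other bounds for (1).

- Accelerated proximal methods [1] (see also [7]) need $\epsilon^{-5/2}$ gradients, and hence $n\epsilon^{-5/2}$ values.
- Solving the proximal subproblems by Protasov's method [14] takes $n^2\epsilon^{-2}$ values.
- Random direction methods can be analyzed through the trace of the Hessian; see Peng, Tang, and Jia [13]. Here this gives $n\epsilon^{-2}+\ell\epsilon^{-3}$ values.

When $F$ is observed, Davar and Grapiglia [4] need $n\epsilon^{-2}$ vector evaluations for $\ell_1$ and minimax problems. In high dimension that order is necessary even for smooth functions and randomized methods, by a theorem of Xia and Yuan [15]. We know of no matching upper and lower bounds for (1) in terms of $\ell$ and $\mu$.

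**1.3. The contribution of this paper.** Let $L$ be a Lipschitz constant of $\nabla g$ and of the Jacobian $J$ of $F$. Let $G$ bound $\|J\|$, and let $D$ bound the initial optimality gap. Set
$$T=\frac{LD}{\epsilon^2},\qquad \Gamma=\frac G\epsilon,\qquad \theta=\frac{\epsilon^2}{L\mu},$$
$$K=1+\min\{\ell^{1/2}\theta^{1/4},\ \Gamma\theta^{1/2}\},\qquad \Lambda=\log(2n\ell T).$$
For convex smoothings as in Assumption 2.1, and for $\theta\le1\le\Gamma\le T$, we prove three results.

First, a deterministic method reaches (1) with $\mathcal O((n+\ell^2\Lambda)KT)$ values of $\tilde f$ (Theorem 3.1).

Second, a randomized method does so with probability $0.99$ using $\mathcal O((n+(\ell^2+\theta\ell^4)\Lambda)T)$ values (Theorem 4.1). The trace argument gives $\mathcal O(nT)$ only when $n$ is at least of order $\ell G^2/(L\mu)$. Our threshold on $n$ contains no growing power of $1/\mu$ or $1/\epsilon$.

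Third, for large $T$ and $n$, every deterministic method needs $\Omega(nKT)$ values (Theorem 5.1). This holds for the known function $h(y)=\|\max\{y,0\}\|$ with its Moreau smoothing, even if the method changes $\mu$ freely.

For $L=G=D=1$, small $\epsilon$, and $n\ge C(\ell^4+KT)\Lambda$, the optimal orders are therefore the following.

| | deterministic | randomized |
|---|---|---|
| $\mu=\epsilon$ | $n\min\{\epsilon^{-2}+\sqrt\ell\,\epsilon^{-7/4},\ \epsilon^{-5/2}\}$ | $n\epsilon^{-2}$ |
| $\mu=\epsilon^2$ | $n\min\{\sqrt\ell\,\epsilon^{-2},\ \epsilon^{-3}\}$ | $n\epsilon^{-2}$ |

The upper bounds use the fact that the large curvature of $\tilde f$ is confined to the row space of $J$, and that $J$ changes slowly. The relevant part of that space can be learned from gradients of $\tilde f$ and reused for many steps.

Several ingredients are borrowed. Expanding a subspace by gradients appears in [3, 13], and the orthogonality argument of Lemma 3.1 follows the analysis of conjugate directions in [12]. Reusing old curvature information is in the spirit of [6]. The lower bound uses the gated chains of [2], the insertion of linear chains between non-convex links [11], and the staged adversary of [13]. The last paper also separates deterministic from randomized methods, under a trace bound. The additional difficulty here is to build a chain of length $KT$ from only $\ell$ components.

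Section 2 contains the tools common to both methods. Sections 3 and 4 analyze the methods, Section 5 proves the lower bound, and Section 6 concludes.

Constants in $\mathcal O(\cdot)$, $\Omega(\cdot)$, and $\Theta(\cdot)$ are absolute. We write $\|\cdot\|$ for the Euclidean norm, $B(x;\Delta)$ for a closed ball, $P_S$ for the orthogonal projector onto $S$, and $y_+=\max\{y,0\}$ componentwise.

## 2. Smoothing functions on subspaces

**2.1. The setting.** Let $|\cdot|$ be any norm on $\mathbb R^\ell$, with dual norm $|\cdot|_*$. Jacobians are measured by $\|J\|=\max_{\|s\|\le1}|Js|$.

**Assumption 2.1.** *The maps $\nabla g$ and $J$ are $L$-Lipschitz on $\mathbb R^n$, and $\|J(x)\|\le G$ for all $x$. The function $h_\mu$ is convex and differentiable, with*
$$|\nabla h_\mu(a)|_*\le1,\qquad |\nabla h_\mu(a)-\nabla h_\mu(b)|_*\le|a-b|/\mu\qquad(a,b\in\mathbb R^\ell).$$
*Moreover, $\tilde f(x_0,\mu)-\inf\tilde f(\cdot,\mu)\le D$.*

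**Assumption 2.2.** *One has $\epsilon\le\min\{\sqrt{L\mu},G,LD/G\}$, that is, $\theta\le1\le\Gamma\le T$.*

Examples are the Moreau envelope of any convex 1-Lipschitz function (Euclidean norm), the Huber smoothing of $\|\cdot\|_1$ ($\ell_1$ norm), and the log-sum-exp smoothing of the maximum ($\ell_\infty$ norm). Our methods know the numerical parameters above and receive exact values of $\tilde f(\cdot,\mu)$. Only evaluations are counted.

Condition (1) controls the criticality measure used in [8],
$$\Psi(x,\Delta)=\max_{\|s\|\le\Delta}\{h(F(x))-h(F(x)+J(x)s)-\nabla g(x)^\top s\}.$$
Indeed, if $|h-h_\mu|\le\kappa\mu$, convexity of $h_\mu$ gives $\Psi(x,\Delta)\le\epsilon\Delta+2\kappa\mu$. Thus $\Psi(x,\Delta)/\Delta\le(1+2\kappa)\epsilon$ holds at $\Delta=1$ if $\mu=\epsilon$, and at $\Delta=\epsilon/L$ if $\mu=\epsilon^2/L$.

From now on we measure $x$ in units of $\epsilon/L$, and the values of $g$, $F$, and $h_\mu$ in units of $\epsilon^2/L$. Then
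$$L=\epsilon=1,\qquad G=\Gamma,\qquad D=T,\qquad \mu=1/\theta.$$
In Sections 2–4 we drop the argument $\mu$ from $\tilde f$.

**2.2. Gradient differences.** Given an iterate $x_k$, define
$$\phi(y)=\tilde f(y)+\tfrac32\|y-x_k\|^2,\qquad E(y,y')=\phi(y)-\phi(y')-\nabla\phi(y')^\top(y-y').$$
Let $V(x)$ be the range of $J(x)^\top$. Its dimension is at most $\ell$.

**Lemma 2.1.** *Let Assumptions 2.1 and 2.2 hold. Then $\nabla\phi$ is Lipschitz with constant $H=\Gamma^2+5$, and $E(y,y')\ge\frac12\|y-y'\|^2$. For $w=\nabla\phi(y)-\nabla\phi(y')$ and any $\bar x$,*
$$\operatorname{dist}(w,V(\bar x))^2\le2(\theta\|y-\bar x\|^2+25)E(y,y'),\qquad \|w\|^2\le2(\theta\Gamma^2+25)E(y,y'). \tag{2}$$

*Proof:* Let $u=\nabla h_\mu(F(y))$ and $u'=\nabla h_\mu(F(y'))$. Since $h_\mu$ is convex with $\theta$-Lipschitz gradient,
$$h_\mu(F(y))\ge h_\mu(F(y'))+u'^\top(F(y)-F(y'))+\tfrac1{2\theta}|u-u'|_*^2.$$
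Linearizing $g$ and $u'^\top F$ at $y'$ costs at most $\frac12\|y-y'\|^2$ each. Hence
$$2E(y,y')\ge\theta^{-1}|u-u'|_*^2+\|y-y'\|^2.$$
Also, $w=J(y)^\top(u-u')+e$ with $\|e\|\le5\|y-y'\|$, which gives the Lipschitz constant. The vector $J(y)^\top(u-u')$ has norm at most $\Gamma|u-u'|_*$ and lies within $\|y-\bar x\|\,|u-u'|_*$ of $V(\bar x)$. The Cauchy–Schwarz inequality now yields (2). ∎

By the Lipschitz bound, a forward difference approximates a directional derivative of $\phi$ to any prescribed accuracy at the cost of one additional evaluation.

**2.3. The outer iteration.** Both methods use an integer $1\le R\le\ell$ and the constants
$$\Delta=\tfrac16,\qquad M=\theta R^2+25,\qquad \zeta=\frac{c_0}{n\ell M},$$
where $c_0\le10^{-6}$ is a sufficiently small absolute constant.

A point $y$ is *acceptable* if $\phi(y)\le\phi(x_k)-\frac1{200}$, or if $\phi(y)\le\phi(x_k)$ and $\|y-x_k\|\ge\Delta$. To *accept* it means to take $x_{k+1}$ as its projection onto $B(x_k;\Delta)$ and start outer iteration $k+1$.

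The methods keep a subspace $S$, which is reset to $\{0\}$ whenever $k$ becomes a multiple of $R$. The period between two resets is a *cycle*. Within a cycle, $S$ changes only by *expansions* $S\leftarrow S+\operatorname{span}\{q\}$ with $q\perp S$.

For the analysis, associate a subspace $V$ with each cycle. If $R<\Gamma$, let $V=V(\bar x)$, where $\bar x$ is the first iterate of the cycle. Otherwise let $V=\{0\}$. An expansion is *heavy* if $\|P_Vq\|>\|q\|/2$, and *light* otherwise.

**Lemma 2.2.** *Let Assumptions 2.1 and 2.2 hold.*

*(i) At most $200T$ points are accepted.*

*(ii) If $y\in B(x_k;\Delta)$ and $\|\nabla\phi(y)\|\le\frac12$, then $y$ satisfies (1).*

*(iii) For $y\in B(x_k;\Delta)$ and any $y'$,*
$$\operatorname{dist}(\nabla\phi(y)-\nabla\phi(y'),V)^2\le2M\,E(y,y'). \tag{3}$$

*(iv) There are at most $4\ell$ heavy expansions per cycle and $\mathcal O(\ell T/R)$ in total. There are none if $R\ge\Gamma$.*

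*Proof:* If an accepted point satisfies $\|y-x_k\|\ge\Delta$, convexity gives $\phi(x_{k+1})\le\phi(x_k)$, so $\tilde f$ decreases by at least $\frac32\Delta^2=\frac1{24}$. Otherwise it decreases by at least $\frac1{200}$. This proves (i). Part (ii) follows from $\nabla\tilde f(y)=\nabla\phi(y)-3(y-x_k)$, and (iii) from (2) and $\|y-\bar x\|\le R$.

The expansion vectors of a cycle are mutually orthogonal, so $\sum\|P_Vq\|^2/\|q\|^2\le\dim V$. If $R<\Gamma$, then $R<T$ and there are $\mathcal O(T/R)$ cycles. This proves (iv). ∎

The next lemma is the classical center of gravity method with approximate gradients.

**Lemma 2.3.** *Let Assumptions 2.1 and 2.2 hold, let $\phi(p)\le\phi(x_k)$, and let $y^*$ minimize $\phi$ over $p+S$. With $\mathcal O(1+(\dim S)^2\Lambda)$ evaluations one can deterministically compute a point $y=\operatorname{Min}(p,S)$ in $p+S$ such that $\phi(y)\le\phi(p)$ and*
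$$\max\{\phi(y)-\phi(y^*),\ \|y-y^*\|,\ \|\nabla\phi(y)-\nabla\phi(y^*)\|\}\le\zeta. \tag{4}$$

*Proof:* If $S=\{0\}$, return $p$. Otherwise note that the level set $\{\phi\le\phi(x_k)\}$ lies in $B(x_k;\sqrt T)$. Start from the ball of radius $3\sqrt T$ around $p$ in $p+S$. It contains the ball $B_*\subset p+S$ of radius $\zeta/(2H^2)$ around $y^*$.

At the centroid $s_j$ of the current body, compute $a_j\in S$ within $\zeta^2/(24H^2\sqrt T)$ of $P_S\nabla\phi(s_j)$. Discard the points $s$ with $a_j^\top(s-s_j)\ge0$. Each cut removes at least a fraction $1/e$ of the volume [10], so some $s\in B_*$ is discarded within $\mathcal O(\Lambda\dim S)$ cuts. For that cut, convexity gives
$$\phi(s_j)\le\phi(s)+\frac{\zeta^2}{4H^2}\le\phi(y^*)+\frac{\zeta^2}{2H^2}.$$
Return the best point among $p$ and the centroids. Strong convexity gives $\|y-y^*\|\le\zeta/H$, and (4) follows. ∎

## 3. WCC in the deterministic case

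**3.1. The algorithm.** The method minimizes $\phi$ along the span of the gradients computed in the current cycle. The required decrease grows slightly with the number of attempts, which removes a logarithm from the final bound.

**Algorithm 3.1. Deterministic subspace method**

**Initialization:** Set $R=\lceil\min\{\ell,\ \ell^{1/2}\theta^{-1/4},\ \Gamma\}\rceil$. Each outer iteration consists of rounds $r=0,1,\dots$ of the following form.

**Step 1 (trial point):** Compute $y_r=\operatorname{Min}(x_k,S)$.

**Step 2 (acceptance):** Accept $y_r$ if
$$\phi(x_k)-\phi(y_r)\ge t_r:=\frac1{200}\Big(2-\frac{\sqrt M}{r+\sqrt M}\Big).$$

**Step 3 (criticality test and expansion):** Otherwise approximate $\nabla\phi(y_r)$ within $\zeta$, and let $q_r$ be the projection of the result onto $S^\perp$. If $\|q_r\|\le\frac14$, stop and return $y_r$. If not, expand $S$ by $q_r$.

**3.2. Worst case complexity.** Let $y_r^*$ be the exact minimizer in Step 1. If Step 3 is reached, then $\frac12\|y_r^*-x_k\|^2\le\frac1{100}+\zeta$, so both $y_r^*$ and $y_r$ lie in $B(x_k;\Delta)$. Since $\nabla\phi(y_r^*)\perp S$,
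$$\|q_r-\nabla\phi(y_r^*)\|\le2\zeta. \tag{5}$$
By (4), (5), and Lemma 2.2(ii), a returned point satisfies (1).

We first show that light expansions produce an accelerated linear rate.

**Lemma 3.1.** *Let Assumptions 2.1 and 2.2 hold. Suppose that an outer iteration reaches round $r$, and put $\delta_i=\phi(y_i^*)-\phi(y_r^*)$ for $i\le r$. Let $i_1<\dots<i_s$ be the rounds before $r$ with light expansions. Then*
$$\delta_{i_a}\ge\frac1{128M}\quad(a<s),\qquad \delta_{i_a}\le2^{1-a/(17\sqrt M)}\delta_0\quad(a\le s).$$

*Proof:* The subspaces are nested, so $E(y_i^*,y_j^*)=\delta_i-\delta_j$ for $i\le j$. Let $i=i_a$ and $j=i_{a+1}$. The vectors $q_i$ and $q_j$ are orthogonal and light. Hence
$$\operatorname{dist}(q_i-q_j,V)^2\ge\|q_i\|^2+\|q_j\|^2-\tfrac14(\|q_i\|+\|q_j\|)^2\ge\tfrac12\|q_i\|^2.$$
By (5) and $\|q_i\|>\frac14$, the distance from $\nabla\phi(y_i^*)-\nabla\phi(y_j^*)$ to $V$ is at least $\|q_i\|/2$. Then (3) gives
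$$\delta_i-\delta_j\ge\frac{\|q_i\|^2}{8M}\ge\frac1{128M}, \tag{6}$$
which proves the first claim.

For $p<r$, let $c_p=|q_p^\top(x_k-y_r^*)|/\|q_p\|$. If $p\ge i$, then $q_p\perp y_i^*-x_k$. Bessel's inequality and convexity give, respectively,
$$\sum_{p\ge i}c_p^2\le\|y_i^*-y_r^*\|^2\le2\delta_i,\qquad \delta_i\le\|q_i\|c_i+2\zeta\sqrt{2\delta_i}.$$
By (6), $\delta_i\ge32\zeta^2$, so the second inequality implies $\delta_i\le2\|q_i\|c_i$. Using (6) again,
$$\delta_i-\delta_j\ge\frac{\delta_i^2}{32Mc_i^2}.$$

Suppose that $a<b\le s$ and $\delta_{i_b}>\delta_{i_a}/2$. Summing the last inequality and applying Cauchy–Schwarz,
$$\delta_{i_a}\ge\frac{\delta_{i_a}^2}{128M}\sum_{e=a}^{b-1}\frac1{c_{i_e}^2}\ge\frac{\delta_{i_a}(b-a)^2}{256M}.$$
Thus $b-a\le16\sqrt M$. The gap is therefore halved after every $\lfloor16\sqrt M\rfloor+1\le17\sqrt M$ light expansions, which proves the second claim. ∎

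**Lemma 3.2.** *Let Assumptions 2.1 and 2.2 hold, and let $N_k$ be the number of heavy expansions in outer iteration $k$. This iteration has at most $N_k+\mathcal O(\sqrt M\log M)$ rounds. If it ends with an acceptance, it has $\mathcal O(N_k+\sqrt M)$ rounds.*

*Proof:* Apply Lemma 3.1 at any round $r$ without acceptance. Then $\delta_0\le1$, and the two inequalities give $s=\mathcal O(\sqrt M\log M)$. This proves the first statement.

Now suppose that acceptance occurs at a round $r\ge2\sqrt M$, and let $r'=\lfloor r/2\rfloor$. The definition of $t_r$ gives $t_r-t_{r'}\ge\sqrt M/(600r)$. Since $r=\mathcal O(\ell M)$ by the first statement, we have $\zeta\le\sqrt M/(1200r)$ for small $c_0$.

Let $v=\phi(x_k)-\phi(y_r^*)$, so that $v\ge t_r$ and $v\ge\delta_0$. Round $r'$ did not accept, so $v-\delta_{r'}\le t_{r'}+\zeta$. If $b$ light expansions precede round $r'$, Lemma 3.1 yields
$$2^{1-b/(17\sqrt M)}\ge\frac{\delta_{r'}}v\ge\frac{t_r-t_{r'}-\zeta}{t_r}\ge\frac{\sqrt M}{12r}.$$
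Therefore
$$\lfloor r/2\rfloor\le N_k+b\le N_k+17\sqrt M\log_2(24r/\sqrt M),$$
which implies $r=\mathcal O(N_k+\sqrt M)$. ∎

**Theorem 3.1.** *Let Assumptions 2.1 and 2.2 hold. Algorithm 3.1 returns a point satisfying (1) after $\mathcal O((n+\ell^2\Lambda)KT)$ evaluations of the smoothing function.*

*Proof:* The choice of $R$ gives
$$\sqrt M=\mathcal O(K),\qquad M=\mathcal O(\ell),\qquad R\sqrt M=\mathcal O(\ell),\qquad \log M=\mathcal O(T).$$
It also gives $\ell/R\le K$ when $R<\Gamma$. By Lemma 2.2, there are $\mathcal O(KT)$ heavy expansions. Every outer iteration except the last ends with an acceptance, so Lemma 3.2 bounds the total number of rounds by
$$\mathcal O(KT+\sqrt M\,T+\sqrt M\log M)=\mathcal O(KT).$$
The same lemmas, applied to one cycle, give $\dim S=\mathcal O(\ell+R\sqrt M+\sqrt M\log M)=\mathcal O(\ell)$. Hence each round costs $\mathcal O(n+\ell^2\Lambda)$ evaluations. ∎

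## 4. WCC in the randomized case

**4.1. The algorithm.** In high dimension, a search direction taken from a small random subspace is almost orthogonal to the row space of $J$. We will see that if such a direction fails, the resulting gradient difference is a heavy vector. Full gradients are computed only in that event.

**Algorithm 4.1. Randomized subspace method**

**Initialization:** With $C$ a sufficiently large absolute constant, set
$$R=\ell,\qquad m=\lceil C\ell^2\Lambda\rceil,\qquad \tau=2+\sqrt{n/m},\qquad \sigma=\frac{10^{-5}}{M+\tau^2}.$$
Each outer iteration starts with $y=\operatorname{Min}(x_k,S)$ and repeats the round below. Whenever Min returns an acceptable point, that point is accepted at once.

**Step 1 (criticality test):** Draw $Z\in\mathbb R^{n\times m}$ with independent $N(0,1/m)$ entries. Compute $b$ with $\|b-Z^\top\nabla\phi(y)\|\le\zeta$. If $\|b\|\le\frac15$, stop and return $y$.

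**Step 2 (trial point):** Set $d=Zb/\|b\|$ and $y^+=\operatorname{Min}(y,S+\operatorname{span}\{d\})$.

**Step 3 (progress or expansion):** If $\phi(y^+)\le\phi(y)-\sigma$, set $y=y^+$. Otherwise approximate $w=\nabla\phi(y)-\nabla\phi(y^+)$ within $\zeta$, expand $S$ by the projection $q$ of the result onto $S^\perp$, and set $y=\operatorname{Min}(y,S)$.

**4.2. Worst case complexity.** Note that $\zeta\le\sigma$. At the start of each round, $y\in B(x_k;\Delta)$ and $\|P_S\nabla\phi(y)\|\le\zeta$. Call the round *regular* if
$$\|Z^\top\nabla\phi(y)\|\ge\tfrac12\|\nabla\phi(y)\|,\qquad \|P_{V(y)}Z\|\le3,\qquad \|Z\|\le\tau,$$
where the matrix norms are spectral norms.

We use two standard bounds. One has $\mathbb P(\chi_m^2\le m/4)\le e^{-m/4}$. A standard Gaussian $p\times m$ matrix has norm above $\sqrt p+\sqrt m+t$ with probability at most $e^{-t^2/2}$ [5]. Since $y$ is fixed before $Z$ is drawn and $m\ge\ell$, a round is regular with conditional probability at least $1-3e^{-m/4}$.

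**Lemma 4.1.** *Let Assumptions 2.1 and 2.2 hold. A point returned in a regular round satisfies (1), and an expansion made in a regular round is heavy.*

*Proof:* A returned point has $\|\nabla\phi(y)\|\le2(\frac15+\zeta)\le\frac12$, so Lemma 2.2(ii) applies.

Consider an expansion. Both $y$ and $y^+$ lie in $B(x_k;\Delta)$. By (4), the projection of $\nabla\phi(y^+)$ onto $S+\operatorname{span}\{d\}$ has norm at most $\zeta$. Therefore
$$E(y,y^+)\le\sigma+2\Delta\zeta\le2\sigma,\qquad w^\top d\ge\|b\|-\zeta-\zeta\tau\ge0.19.$$
Split $w$ along $V(y)$ and its orthogonal complement, and use (2) with $\bar x=y$:
$$w^\top d\le3\|w\|+10\tau\sqrt\sigma\le3\|w\|+0.032.$$
Hence $\|w\|\ge0.052$. On the other hand, (3) gives $\operatorname{dist}(w,V)\le2\sqrt{M\sigma}\le0.007$.

Finally, $\|P_Sw\|\le2\zeta$, so $\|q-w\|\le3\zeta$. It follows that $\|q\|\ge0.05$ and $\operatorname{dist}(q,V)\le0.01$. The expansion is heavy. ∎

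**Theorem 4.1.** *Let Assumptions 2.1 and 2.2 hold. With probability at least $0.99$, Algorithm 4.1 returns a point satisfying (1) after*
$$\mathcal O\big((n+(\ell^2+\theta\ell^4)\Lambda)\,T\big)$$
*evaluations of the smoothing function.*

*Proof:* As long as all rounds are regular, Lemmas 4.1 and 2.2(iv) give $\dim S\le4\ell$ and $\mathcal O(T)$ expansions in total. An outer iteration contains at most $1/(200\sigma)$ progress steps. Hence the method stops within
$$N=\mathcal O(T/\sigma)=\mathcal O((M+n/m)T)$$
rounds, unless one of the first $N$ rounds is irregular. Since $N=\mathcal O((n+\ell^2)T)$, that event has probability at most $3Ne^{-m/4}\le0.01$ for large $C$.

Step 1 and each call to Min cost $\mathcal O(m)$ evaluations. Each expansion costs $\mathcal O(n)$ more. The total is $\mathcal O(mN+nT)=\mathcal O((n+mM)T)$. ∎

## 5. A lower bound for deterministic methods

In this section $|\cdot|$ is the Euclidean norm and $h(y)=\|y_+\|$, so $f$ is an exact penalty function for the constraints $F\le0$. The Moreau envelope $h_\nu$ of $h$ depends only on $y_+$, and
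$$\nabla h_\nu(y)=\frac{y_+}{\max\{\nu,\|y_+\|\}}.$$

**5.1. The functions.** Fix integers $Q\ge1$ and $R\ge P\ge1$. Write $x=(t,z,\xi_1,\dots,\xi_Q)$, where $t\in\mathbb R$, each $\xi_j$ has dimension $d=\lfloor n/(4Q)\rfloor$, and $z$ holds the remaining coordinates. The starting point is $x_0=0$. The hidden data are unit vectors $u_j\in\mathbb R^d$ and orthonormal vectors $v_{j,a}$ in the space of $z$, for $1\le j\le Q$ and $0\le a\le P$.

The variable $t$ acts as a clock, which can descend past $j$ only when $\xi_j$ is near $u_j$. The vector $u_j$ is revealed at the end of the chain $v_{j,0},\dots,v_{j,P}$. Chains far from the current time are switched off, and their components are reused.

Let $\alpha$ be a smooth nondecreasing function equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Let $\beta(s)=1-\alpha(|s|-1)$, which equals $1$ for $|s|\le1$ and $0$ for $|s|\ge2$. Let $\chi\ge0$ be smooth, with $\chi'$ compactly supported, $0\le\chi'\le12$, and $\chi'=12$ on $[-25,25]$. The absolute constants $C_0\ge26$, $\gamma\in(0,1]$, and $A>0$ are fixed in Lemma 5.2.

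Put $y_{j,a}=v_{j,a}^\top z$ for $a\in\{0,P\}$, and $y_{j,a}=\sqrt P\,v_{j,a}^\top z$ otherwise. For $1\le a\le P$ and $1\le i\le4R$, define
$$c_{j,a}=\frac{160R}{\sqrt P}\Big(y_{j,a-1}-y_{j,a}-\frac1P\Big),$$
$$F_{i,a}=\beta\Big(\frac{\|z\|}{C_0R}\Big)\sum_{j\equiv i\ (\mathrm{mod}\ 4R)}\beta\Big(\frac{t-j}R\Big)c_{j,a}.$$
Thus $F$ has $4RP$ components, and each sum has at most one nonzero term.

Write $\langle\xi\rangle=\sqrt{1+\|\xi\|^2}$. For $1\le j\le Q$, let
$$\psi_j=\beta(8\|\xi_j-u_j\|),\qquad \bar\psi_j=\beta(4\|\xi_j-u_j\|),\qquad b_j=1+\langle\xi_j\rangle-\langle\xi_j-u_j\rangle\in[0,2].$$
Set $\psi_j=\bar\psi_j=1$ for $j\le0$ and $\psi_j=\bar\psi_j=0$ for $j>Q$. Note that $\psi_j>0$ implies $\bar\psi_j=1$. Finally, let
$$\sigma_j=\beta(t-j)\bar\psi_{j-1},\qquad \omega_j=\beta(t-j)\,\alpha\big(\bar\psi_{j+1}+\alpha(y_{j,P}-1)\beta(\|z\|/25)\big),$$
$$\begin{aligned}g={}&\tfrac12\|z\|^2-\sum_{j=1}^Q\sigma_j\chi(y_{j,0})+\gamma\sum_{j=1}^Q\big(\langle\xi_j\rangle-\omega_jb_j\big)\\&+A\int_0^t\sum_{j\in\mathbb Z}(1-|s-j|)_+(1-2\psi_j)\,ds.\end{aligned}$$
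We call the last term the *clock term*.

**Lemma 5.1.** *One has $\|\partial_zF\|\le C_1R$, with $C_1$ independent of $C_0$. There is $L_0\ge1$, depending only on $C_0$, $\gamma$, and $A$, such that $\nabla g$ and $J$ are $L_0$-Lipschitz, $\|J\|\le L_0R$, and $\tilde f(0,\nu)-\inf\tilde f(\cdot,\nu)\le L_0Q$ for all $\nu>0$.*

*Proof:* Write $c=Uz-c^0$, where $\|U\|\le320R$ and all entries of $c^0$ equal $160RP^{-3/2}$. Then $F=\beta(\|z\|/(C_0R))\,W(t)c$.

The matrix $W(t)$ has $4RP$ rows. It and its derivatives have at most one nonzero entry in each row and column. Hence, for $s=0,1,2$ and $\|z\|\le2C_0R$,
$$\|W^{(s)}(t)\|=\mathcal O(R^{-s}),\qquad \|W^{(s)}(t)c\|=\mathcal O(C_0R^{2-s}).$$
The $s$th derivative of the cutoff in $z$ is $\mathcal O((C_0R)^{-s})$. The product rule gives all the claims about $F$.

For $t$ in a unit interval, $g$ consists of $\frac12\|z\|^2$, a sum that is separable in the $\xi_j$, and a bounded number of other terms. Each summand has a uniformly Lipschitz gradient. Since $g$ is continuously differentiable, its gradient is uniformly Lipschitz.

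Finally, $F(0)\le0$, $g(0)\le Q$, $h_\nu\ge0$, and $g\ge-4\sup\chi-A(Q+1)$. ∎

**Lemma 5.2.** *The constants $C_0$, $\gamma$, and $A$ can be chosen so that the following holds with $\delta_0=\gamma/10$. If $0<\nu\le(R/P)^2$ and $\|\nabla\tilde f(x,\nu)\|\le\delta_0$, then $\psi_Q>0$.*

*Proof:* At most four of the $\sigma_j$ and four of the $\omega_j$ are nonzero. Choose $\gamma$ so that $\gamma\|\nabla_z\sum_j\omega_jb_j\|\le\frac12$ everywhere. With $\lambda=\nabla h_\nu(F)$, the hypothesis gives
$$z+(\partial_zF)^\top\lambda=\sum_j\sigma_j\chi'(y_{j,0})v_{j,0}+e,\qquad \|e\|\le1. \tag{7}$$
The right-hand side has norm at most $25$, so $\|z\|\le C_1R+25$. Take $C_0=C_1+26$. Then $F=W(t)c$ near $x$.

Let $r=\|F_+\|$. Since $\lambda\ge0$, we have $\lambda^\top WUz\ge\lambda^\top F=\min\{r,r^2/\nu\}$. Multiplying (7) by $z$ gives
$$\|z\|^2+\min\{r,r^2/\nu\}\le25\|z\|.$$
Consequently,
$$\|z\|\le25,\qquad r\le\max\{160,13\sqrt\nu\}\le160R/P. \tag{8}$$
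We now prove two implications for $1\le j\le Q$ with $|t-j|\le1$.

*(a) If $\psi_{j-1}>0$ or $\psi_{j+1}>0$, then $\omega_j=1$.* The second case is immediate. In the first case, $\sigma_j=1$. The numbers $c_{j,a}$ are components of $F$, so (8) and Cauchy–Schwarz give
$$y_{j,a}-y_{j,P}\le1+\frac{Pr}{160R}\le2\qquad(0\le a\le P).$$
The vector
$$p=v_{j,0}+P^{-1/2}\sum_{0<a<P}v_{j,a}+v_{j,P}$$
satisfies $Up=0$ and $\|p\|\le\sqrt3$. Multiplying (7) by $p$ gives
$$y_{j,0}+\frac1P\sum_{0<a<P}y_{j,a}+y_{j,P}\ge12-\sqrt3>10.$$
If $y_{j,P}<2$, the left-hand side would be less than $10$. Hence $y_{j,P}\ge2$, and $\omega_j=1$ by (8).

*(b) If $\omega_j=1$, then $\psi_j=1$.* Fix all variables except $\xi_j$, on which $\omega_j$ does not depend. Then $\tilde f$ equals $\gamma\langle\xi_j-u_j\rangle$ plus a nondecreasing function of $\rho=\|\xi_j-u_j\|$. Indeed, the only other terms that vary are $-\sigma_{j+1}\chi(y_{j+1,0})$, $-\gamma\omega_{j-1}b_{j-1}$, and a nonpositive multiple of $\psi_j$. If $\rho>\frac18$, the radial derivative exceeds $\gamma/\sqrt{65}>\delta_0$. Thus $\rho\le\frac18$ and $\psi_j=1$.

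It remains to use the derivative in $t$. Since $\lambda$ is supported on the positive components, (8) gives
$$|\lambda^\top W'(t)c|\le\|W'(t)\|\,\|c_+\|\le\|W'(t)\|\,\|Uz\|=\mathcal O(1).$$
All terms other than the clock term therefore contribute at most a constant $C_2$, independent of $A$, to $|\partial_t\tilde f|$. Take $A=C_2+1$ and let $j=\lfloor t\rfloor$.

The derivative of the clock term is $A$ times a convex combination of $1-2\psi_j$ and $1-2\psi_{j+1}$, and its absolute value is less than $A$. Hence $\psi_j$ and $\psi_{j+1}$ are neither both $0$ nor both $1$. In particular, $0\le j\le Q$.

If $j<Q$, then (a), (b), and the convention $\psi_0=1$ show that positivity of either number forces the other to equal $1$. Both would then equal $1$, a contradiction. Thus $j=Q$, and $\psi_Q>0$ because $\psi_{Q+1}=0$. ∎

**5.2. Worst case complexity.** We next choose the hidden data against a given method.

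**Lemma 5.3.** *Let $n\ge C(R^2P^3+PQ)\log(2n)$ for a large absolute constant $C$. Consider a deterministic method that receives $g(x)$ and $F(x)_+$ at each query. There are hidden data for which it cannot return a point with $\psi_Q>0$ in fewer than $\lfloor n/8\rfloor(P+1)Q$ queries.*

*Proof:* Treat the output as one more query, and add dummy queries after termination. Order the pairs $(j,a)$ lexicographically, and assign to each a stage of $\lfloor n/8\rfloor$ queries. There are at most $n^2$ queries in all.

The vector $v_{j,a}$ is fixed at the end of stage $(j,a)$, and $u_j$ is fixed immediately after $v_{j,P}$. Each query is answered by setting $v^\top z=0$ for every unfixed $v$, and $\psi_i=\bar\psi_i=0$ for every unfixed $u_i$. Then $\omega_i=0$ for these indices, so the answer involves only fixed data.

Let $\delta=1/(4C_0RP^{3/2})$. We make the following choices.

- The unit vector $v_{j,a}$ is orthogonal to the earlier vectors $v$ and to the $z$-parts of the queries of its own stage. It satisfies $|v_{j,a}^\top z|\le\delta\|z\|$ for all earlier queries.
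- The unit vector $u_j$ satisfies $\|\xi_j-u_j\|\ge\frac12$ for all queries made so far.

To see that such vectors exist, recall that a uniform unit vector in $\mathbb R^p$ has inner product at least $s$ with a given unit vector with probability at most $e^{-ps^2/2}$. The orthogonality conditions leave at least $n/4$ dimensions, so a random $v_{j,a}$ in that subspace fails with probability at most $2n^2e^{-n\delta^2/8}<1$. Also, $\|\xi_j-u_j\|<\frac12$ implies $u_j^\top\xi_j>\frac12\|\xi_j\|$, so a random $u_j$ fails with probability at most $n^2e^{-d/8}<1$.

We check that an answer given in stage $(j,a)$ is correct for the final data. By construction, $y_{j,a}=0$, and $\psi_i=\bar\psi_i=0$ for $i\ge j$. Hence $\sigma_i=0$ for $i>j$.

If $\|z\|\ge2C_0R$, then $F=0$ and $\omega_i=0$ for $i\ge j$. Otherwise, all coordinates from $y_{j,a}$ onward have absolute value at most $1/(2P)$. Every residual $c_{i,b}$ involving a coordinate later than $y_{j,a}$ is then nonpositive, and again $\omega_i=0$ for $i\ge j$. In both cases, $g$ and $F_+$ agree with the answer.

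The vector $u_Q$ is fixed last, so $\psi_Q=0$ at all the queries. ∎

For bounded $K$ we use the following published result.

**Proposition 5.1** ([15], in the form quoted in [13, Table 1]). *There is an absolute constant $C$ with the following property. If $T\ge C$ and $n\ge CT\log(2+T)$, then $\Omega(nT)$ exact values are needed to find, with probability $2/3$, a point with $\|\nabla g\|\le\epsilon$ for every $g$ with $L$-Lipschitz gradient and initial gap at most $D$.*

**Theorem 5.1.** *Let Assumption 2.2 hold, with $T\ge C$ and $n\ge C(\ell^{5/2}+KT)\Lambda$ for a large absolute constant $C$. Let $h(y)=\|y_+\|$, smoothed by its Moreau envelopes. Consider any deterministic method that evaluates $\tilde f$ at points and smoothing parameters of its choice. There are $g$ and $F$ satisfying Assumption 2.1 for which it needs $\Omega(nKT)$ evaluations to produce a pair $(x,\mu')$ with $0<\mu'\le\mu$ and $\|\nabla\tilde f(x,\mu')\|\le\epsilon$.*

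*Proof:* Use the units of Section 2.1. Set
$$\varrho=\frac{L_0}{\delta_0},\qquad P=\Big\lfloor\frac{K-1}{3\varrho}\Big\rfloor,\qquad R=\Big\lceil\frac P{\sqrt\theta}\Big\rceil,\qquad Q=\Big\lfloor\frac T{\varrho^2}\Big\rfloor.$$
If $P=0$, then $K=\mathcal O(1)$ and Proposition 5.1 applies with $F\equiv0$.

Otherwise, $P\le R\le2P/\sqrt\theta$. The definition of $K$ gives $4RP\le\ell$ and $\varrho R\le\Gamma$. With $\kappa=\varrho/\delta_0\ge1$, consider the functions $\kappa g(x/\varrho)$ and $\kappa F(x/\varrho)$, the latter padded with zero components. By Lemma 5.1, they satisfy Assumption 2.1 with $L=1$, $G=\Gamma$, and $D=T$.

Since $h_{\mu'}(\kappa y)=\kappa h_{\mu'/\kappa}(y)$, a valid output gives a point of the unscaled instance with
$$\|\nabla\tilde f(x/\varrho,\nu)\|\le\delta_0,\qquad \nu=\mu'/\kappa\le1/\theta\le(R/P)^2.$$
By Lemma 5.2, $\psi_Q>0$ at that point. Every value of the smoothing function is determined by $g$ and $F_+$, and $R^2P^3\le\ell^{5/2}$. Lemma 5.3 therefore applies and gives $\Omega(nPQ)=\Omega(nKT)$ evaluations. ∎

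**Corollary 5.1.** *Let Assumption 2.2 hold, with $T\ge C$ and $n\ge C(\ell^4+KT)\Lambda$. Over the problems satisfying Assumption 2.1, the number of values of the smoothing function needed to reach (1) is $\Theta(nKT)$ for deterministic methods. It is $\Theta(nT)$ for randomized methods with success probability $2/3$.*

*Proof:* Combine Theorems 3.1, 4.1, and 5.1 with Proposition 5.1. ∎

The lower bound $\Omega(nT)$ uses $F\equiv0$, so it also applies to methods that observe $g$ and every component of $F$.

## 6. Conclusions

For composite functions with a convex smoothing, the power $\epsilon^{-3}$ in [8] is not inherent to the smoothing approach. In the high-dimensional range of Corollary 5.1, a randomized method loses nothing in order by seeing one number instead of all the components. A deterministic method needs a factor of order $K$ more evaluations. For $\mu=\epsilon$ and fixed $L$, $G$, and $D$, that factor stays bounded as long as $\ell=\mathcal O(\epsilon^{-1/2})$.

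Several questions remain. We do not know the optimal orders when $n$ is comparable to $\ell$, or whether the terms in $\ell^2$ and $\ell^4$ are necessary. Theorem 5.1 uses a smoothing that ignores satisfied constraints, so particular smoothings such as log-sum-exp may admit better deterministic bounds. Finally, our methods assume exact values and known constants, and we have not studied their arithmetic cost or numerical behavior.
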